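# Two-stage testing for interactions with correlated markers: the worst-case family wise error rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage testing for interactions, $p$ markers are screened for a marginal association at level $\alpha_1$. Pairs of selected markers are then tested at level $\alpha$, with a Bonferroni correction for these pairs only. The family wise error rate (FWER) is controlled if the markers are independent, and simulations suggest that correlation makes the procedure conservative. We ask how large the FWER can be for correlated markers. Let $M$ be the reciprocal of the mean squared correlation between the markers. It is proven that the worst-case FWER is at least $(1-\alpha_1)^M$ however small $\alpha$ is, and that it converges to exactly this value as $\alpha\to0$, uniformly in $\alpha_1\le1/2$ and integer $M$. The nominal level is recovered as $\alpha_1M\to\infty$. If the markers are pruned to correlations of at most $\rho$, the critical size of $M$ becomes $\alpha_1^{-2\rho/(1+\rho)}$, and this exponent is sharp. A non-random correction is given that is valid under any correlation. The results hold for the linear, logistic, Poisson and Cox models. The upper bounds rest on a sharp converse of Šidák's inequality and on an exponential lower tail bound for the number of exceedances of an arbitrary Gaussian vector.

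## 1 Introduction

Let $Y$ be an outcome and $X=(x_1,\ldots,x_p)^t$ a vector of genetic markers, observed in $n$ independent individuals. Kooperberg and LeBlanc (2008) proposed to search for interactions in two stages. Markers are first screened one at a time, and only pairs of selected markers are tested for interaction. Power is gained because the Bonferroni correction counts only these pairs.

Jonker et al (2024) proved that this procedure controls the FWER under the full null hypothesis in the linear, logistic, Poisson and Cox models, provided that the markers are independent. For markers in linkage disequilibrium (LD) their simulations gave error rates far below the nominal level.

Other guarantees for screened tests also restrict the dependence. The principle of independent filtering is described by Bourgon et al (2010). Dai et al (2012) and Guo and Romano (2017) obtain asymptotic control under weak dependence, when the number of selected hypotheses obeys a law of large numbers. Duan et al (2022) control the false discovery rate of two-stage interaction tests under conditions on the correlations. Yu and Guo (2026) obtain finite sample control if every second stage p-value is valid given *all* screening statistics. They note that validity given a test's own screening statistic does not imply this condition.

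In this paper we ask how much LD the procedure can tolerate. We determine the worst case over all marker distributions in terms of the effective number of markers $M$, a summary of LD that is already used in genetics. When $\alpha_1M$ is small the procedure can fail completely, although each interaction statistic is independent of the screening statistics of its own two markers. To show that our examples are the worst possible, we prove two inequalities for Gaussian vectors which, to our knowledge, are new.

Section 2 describes the dependence between the stages and gives the Gaussian inequalities and the worst-case FWER. Pruned markers are treated in Section 3. Section 4 contains numerical illustrations, and limitations are discussed in Section 5. The proofs are in the appendices.

## 2 Two-stage testing with correlated markers

### 2.1 The two stages

The outcome follows a linear, logistic, Poisson or Cox regression model, possibly with fixed covariates, and the usual regularity conditions are assumed. Each marker is non-constant and takes finitely many values. We work under the *full null hypothesis*: the markers are independent of the outcome, the fixed covariates and any censoring, jointly. The dependence among the markers is arbitrary.

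**Stage 1, screening stage.** Let $T_j$ be the Wald statistic for $x_j$ in the model that contains no other marker. Marker $j$ is selected if $|T_j|>t$, where $2\Phi(-t)=\alpha_1$. Let $R$ be the number of selected markers and $K=R(R-1)/2$.

**Stage 2, verification stage.** Let $T_{k\ell}$ be the Wald statistic for $x_kx_\ell$ in the model with terms $x_k$, $x_\ell$ and $x_kx_\ell$. A selected pair is declared significant if its two-sided p-value is below $\alpha/D$, that is, if $|T_{k\ell}|$ exceeds a critical value $z(D)$. Unless stated otherwise, the *divisor* is $D=K$.

If $1,x_k,x_\ell,x_kx_\ell$ are linearly dependent, the pair is counted in $K$ but never declared significant. Such pairs do not occur in our examples.

Let $r_{jk}$ be the correlation of $x_j$ and $x_k$, and define

$$M=\frac{p^2}{\sum_{j,k=1}^p r_{jk}^2},\qquad \mu=p\alpha_1,\qquad \lambda=M\alpha_1 .$$

The number $M\in[1,p]$ is the *effective number of markers* (see e.g., Visscher et al (2014)). It equals $p$ divided by the average of the LD scores $L_j=\sum_k r_{jk}^2$.

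### 2.2 Dependence between the stages

Let $f_j$ be $x_j$ standardized to mean zero and variance one. Let $g_{k\ell}$ be the standardized residual of the population regression of $x_kx_\ell$ on $1,x_k,x_\ell$.

**Lemma 1 (Limit distribution).** *As $n\to\infty$, the statistics $T_j$ and $T_{k\ell}$ converge jointly to $W(f_j)$ and $W(g_{k\ell})$, where $W$ is a centered Gaussian process with $\mathbb E\,W(f)W(g)=\mathbb E f(X)g(X)$. The FWER converges to its value in this limit.*

From now on, $T_j$, $T_{k\ell}$ and the FWER refer to this limit, as in Jonker et al (2024). Since $g_{k\ell}$ is orthogonal to $f_k$ and $f_\ell$, the statistic $T_{k\ell}$ is always independent of $(T_k,T_\ell)$. This is their *pairwise independence*. Their *complete independence*, of $T_{k\ell}$ from all the $T_j$, can fail, as the following model shows.

**Block model.** Fix $\rho,\varphi\in(0,1)$ and put $\eta=1-(1-\rho)\varphi$ and $\pi=(1-\varphi)/\eta$. Let $\xi\sim\text{Bernoulli}(\pi)$ and $e_1,\ldots,e_m\sim\text{Bernoulli}(\eta)$ be independent.

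- A *binary block* consists of the markers $x_j=1-\xi e_j$. The variant is thus present either through a shared haplotype or through an event of its own.
- A *genotype block* is the sum of two independent binary blocks. It consists of allele counts in Hardy–Weinberg equilibrium.

In both cases the variant has frequency $\varphi$, and distinct markers have correlation $\rho$. Let $\omega_1,\omega_2,\omega_3$ sum to one and be proportional to

$$v_1=\frac{\eta^2\rho(1-\rho)}{1+\rho},\qquad v_2=\eta\varphi(1-\rho)^2,\qquad v_3=\begin{cases}0&\text{(binary)},\\ \varphi(1-\varphi)(1+\rho^2)&\text{(genotype)}.\end{cases}$$

**Lemma 2 (Test statistics in a block).** *In a block,*

$$T_j=\sqrt\rho\,U+\sqrt{1-\rho}\,Z_j,\tag{1}$$

$$T_{k\ell}=\sqrt{\omega_1}\;\frac{\sqrt\rho\,(Z_k+Z_\ell)-\sqrt{1-\rho}\,U}{\sqrt{1+\rho}}+\sqrt{\omega_2}\,E_{k\ell}+\sqrt{\omega_3}\,V_{k\ell}.\tag{2}$$

*Here $U$, the $Z_j$ and the $E_{k\ell}$ are independent standard normal variables. The $V_{k\ell}$ are standard normal and jointly independent of these. Independent blocks give independent sets of variables.*

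These formulas explain the failure. Most selections occur in the few data sets with large $|U|$. In a typical data set $|U|$ is small, so a pair is selected only if $Z_k$ and $Z_\ell$ are extreme. Then $|T_{k\ell}|$ tends to be large while $K$ is small. Pairwise independence holds only on average over $U$, whereas the correction adapts to the realized $U$.

### 2.3 The number of selected markers

The procedure is therefore at risk when $R$ is far below its mean $\mu$. The next two theorems bound the probability of this event. They hold for every centered Gaussian vector $(T_1,\ldots,T_p)$ with unit variances and correlations $r_{jk}$. The proofs are in Appendix B.

**Theorem 1 (Converse of Šidák's inequality).** *For all $t_1,\ldots,t_p>0$,*

$$\mathrm P\big(|T_j|\le t_j\text{ for all }j\big)\le\prod_{j=1}^p\mathrm P(|T_j|\le t_j)^{1/L_j}.$$

*Moreover, $\mathrm P(R=0)\le(1-\alpha_1)^M$.*

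Together with the inequality of Šidák (1967), this gives

$$(1-\alpha_1)^p\le \mathrm P(R=0)\le(1-\alpha_1)^M .$$

The upper bound is attained by $M$ independent groups of equal size, each consisting of identical variables.

The closest earlier bounds are the decoupling inequalities of Klein et al (1982) and Chen et al (2015), which hold for general functions of the coordinates. The former uses sums of $|r_{jk}|$ instead of $r_{jk}^2$. The latter gives the exponent $\sum_jc_j$ whenever the correlation matrix is dominated by $\mathrm{diag}(1/c_j)$. The gain from squaring can be large: if all correlations equal $p^{-1/2}$, then $\sum_jc_j\le\sqrt p$, whereas $M\ge p/2$.

That Gaussian inequalities of Brascamp–Lieb type improve for even log-concave functions is a theme of Milman (2025) and Milman et al (2026). Our proof uses the entropy formulas of Eldan and Mikulincer (2020).

**Theorem 2 (Lower tail of the number of selected markers).** *Let $0<\delta<1$, $\beta=2\sqrt\delta-\delta$ and $a=\{1-(1-\alpha_1)^\beta\}/\beta$. Then $a\ge\alpha_1$ and*

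$$\mathrm P(R\le\delta\mu)\le\exp\{-aM(1-\sqrt\delta)^2\}\le\exp\{-\lambda(1-\sqrt\delta)^2\}.$$

This is a Gaussian counterpart of the inequality of Janson (1990). Chebyshev's inequality would give only a bound of order $1/\lambda$. As $\delta\to0$, the first bound tends to the sharp value $(1-\alpha_1)^M$.

### 2.4 The worst-case FWER

We start with non-random divisors, for which pairwise independence and Bonferroni's inequality suffice.

**Lemma 3 (Non-random correction).** *For a non-random divisor $D$,*

$$\mathrm{FWER}\le\frac{\alpha\,\mathbb EK}{D},\qquad\text{and}\qquad \mathbb EK\le D^*:=\frac{\mu^2}{2}\Big(1+\frac1\lambda\Big).$$

So the divisor $D^*$ controls the FWER under any LD. The divisor $(p\alpha_1)^2$, which Jonker et al (2024) mention as an alternative to $K$, does so whenever $\lambda\ge1$.

We now return to the divisor $K$. For a positive integer $M_0$, let $F(\alpha,\alpha_1,M_0)$ be the supremum of the FWER over all $p$ and all marker distributions with $M\ge M_0$.

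**Theorem 3 (Worst-case FWER).** *Let $0<\alpha<1$ and $0<\alpha_1\le1/2$. Then*

$$(1-\alpha_1)^{M_0}\;\le\;F(\alpha,\alpha_1,M_0)\;\le\;(1-\alpha_1)^{M_0}+7\alpha^{1/5}.\tag{3}$$

*The lower bound remains true if the supremum is restricted to binary markers of any given frequency, or to genotypes in Hardy–Weinberg equilibrium. Furthermore, for every marker distribution and every $0<\delta<1$,*

$$\mathrm{FWER}\le e^{-\lambda(1-\sqrt\delta)^2}+\frac{\alpha}{\delta^2}\Big(1+\frac1\lambda\Big)\Big(1+\frac1{\max\{1,\delta\lambda-1\}}\Big).\tag{4}$$

The proof is in Appendix C. By (3), $(1-\alpha_1)^{M_0}$ is exactly the part of the worst-case error that cannot be removed by lowering the second stage level. Without any restriction on the LD it equals $1-\alpha_1$.

**Result 1 (The role of $\alpha_1M$).**

1. *For fixed $\alpha$, $F\to1$ if $\alpha_1M_0\to0$, and $\limsup F\le\alpha$ if $\alpha_1M_0\to\infty$.*
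2. *If $\lambda\ge\max\{1,c\log(1/\alpha)\}$ with $c>1$, then $\mathrm{FWER}\le\alpha\{1+4(1-c^{-1/2})^{-4}\}$.*
3. *If $\alpha,\alpha_1\to0$ and $\alpha_1M_0\le c\log(1/\alpha)$ with $c<1$, then $F/\alpha\to\infty$.*

The statements about failure follow from the lower bound in (3). The others follow from (4), with $\delta$ close to one in part 1 and $\sqrt\delta=1-c^{-1/2}$ in part 2. Thus $\alpha_1M=\log(1/\alpha)$ is the threshold for control up to a constant factor.

## 3 Two-stage testing with pruned markers

The lower bound in (3) uses blocks with $\rho$ close to one. In practice markers are often pruned, so that no two are strongly correlated. Pruning moves the threshold, but does not remove it.

**Theorem 4 (Pruned markers).** *Fix $\alpha,\rho\in(0,1)$ and $\gamma>0$, and let $\alpha_1\to0$. Consider marker distributions, depending on $\alpha_1$, such that*

$$|r_{jk}|\le\rho\quad(j\ne k),\qquad M\ge\alpha_1^{-\gamma},\qquad p\alpha_1\to\infty .$$

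*The following holds both for the divisor $K$ and for the divisor $(p\alpha_1)^2$.*

1. *If $\gamma>2\rho/(1+\rho)$, then $\limsup\mathrm{FWER}\le\alpha$ for every such sequence.*
2. *If $\gamma<2\rho/(1+\rho)$, then $\mathrm{FWER}\to1$ for some such sequence. The markers can be taken to be binary with any given frequency, or to be Hardy–Weinberg genotypes with a frequency that depends only on $\rho$ and $\gamma$.*

The proof is in Appendix D. The critical exponent is about $0.97$ for pruning at $r^2=0.9$ and about $0.62$ for pruning at $r^2=0.2$. It is positive for every $\rho>0$, so no fixed pruning threshold makes the procedure valid at all screening levels. Taking $\rho$ close to one also shows that the sufficient condition $M\ge1/\alpha_1$ for the divisor $(p\alpha_1)^2$ has the best possible exponent.

## 4 Numerical illustration

### 4.1 An example with moderate correlation

Take one binary block with $p=2\times10^6$, $\varphi=0.1$ and $\rho=1/2$. All markers are common and every $r^2$ equals $0.25$. Let $\alpha_1=0.001$ and $\alpha=0.05$. By Lemma 2,

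$$T_j=\frac{U+Z_j}{\sqrt2},\qquad T_{k\ell}=\sqrt{\tfrac{19}{66}}\,(Z_k+Z_\ell-U)+\sqrt{\tfrac3{22}}\,E_{k\ell}.$$

Condition on $U=u\in[0,\tfrac12]$. Negative values of $u$ are handled by symmetry.

- The number of $Z_j$ above $\sqrt2\,t\approx4.654$ is binomial with mean about $3.26$. With probability at least $0.836$ there are two such markers, and both are selected.
- The number $R$ is binomial with mean at most $33.1$, so $R>50$ has probability below $0.003$. If $R\le50$, the critical value is below $4.11$.
- For the first two markers above $\sqrt2\,t$ we have $T_{k\ell}\ge4.72+\sqrt{3/22}\,E_{k\ell}$. Given all the $Z_j$, this exceeds $4.11$ with probability at least $0.95$.

Since $\mathrm P(|U|\le\frac12)>0.382$, the FWER is at least $0.382\times0.833\times0.95>0.30$. This is six times the nominal level. The example is stylized, as it has $M\approx4$.

### 4.2 Bounds for a genome-wide panel

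For common variants in human samples, $M$ is of the order of 50,000 (Visscher et al (2014)). Take this value and $\alpha=0.05$.

For $\alpha_1=0.05$, $0.01$ and $0.001$, inequality (4) bounds the FWER by $0.064$, $0.083$ and $0.22$, whatever the LD pattern. These values use $\delta=0.89$, $0.8$ and $0.55$. For $\alpha_1=10^{-5}$ the worst case exceeds $0.60$. For $\alpha_1=10^{-4}$ our bounds for the divisor $K$ are inconclusive, but the valid divisor $D^*$ is then only 20% larger than $\mu^2/2$.

## 5 Discussion

We studied the two-stage procedure without assuming independent markers. Its worst-case behavior is governed by $\alpha_1M$, the expected number of selected effective markers. A large value of $p\alpha_1$ gives no protection by itself. When $\alpha_1M$ is not large, for instance after strict screening or in a densely typed region, $K$ can be replaced by $D^*$.

The results do not contradict the theorems or the simulations of Jonker et al (2024). The worst case is approached by very large blocks with a special structure, and for a given real panel the procedure may well be conservative. What we have shown is that this cannot be concluded from pairwise independence, even after pruning.

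There are three limitations. First, the upper bound in (3) is informative only for very small $\alpha$. At conventional levels (4) should be used, and the exact worst case for fixed $\alpha$ and moderate $\alpha_1M$ remains open.

Second, the upper bounds concern the full null hypothesis, so they give control in the weak sense.

Third, the sample size tends to infinity with the marker distribution held fixed. The upper bounds, however, use only joint normality and pairwise independence. In the linear model with Gaussian errors of known variance they therefore hold for every $n$ and $p$, with $r_{jk}$ the sample partial correlations given the fixed covariates. In that case $M<n$.

## Appendix

Outline of the appendix:

- Appendix A: Limit distribution of the test statistics
- Appendix B: The Gaussian inequalities
- Appendix C: The worst-case FWER
- Appendix D: Pruned markers

We repeatedly use the bound $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. It implies

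$$z(D)^2\le2\log(D/\alpha)\qquad(D\ge1).\tag{5}$$

## Appendix A: Limit distribution of the test statistics

**Proof of Lemma 1.** Let $\psi(X)$ be the centered vector of marker terms in one of the fitted models, with covariance matrix $\Psi$. Centering does not affect the Wald statistics. The model is correctly specified, with coefficient zero for $\psi$.

In a generalized linear model, let $\epsilon_i$ be the true residual divided by the dispersion. In the Cox model, let it be the true martingale residual. In both cases $\epsilon_i$ is centered and independent of $X_i$. Write $v=\mathbb E\epsilon_i^2$.

The vector $\psi$ is centered and independent of the other data. The information matrix is therefore block diagonal, with block $v\Psi$ for $\psi$, and the corresponding score is $\sum_i\psi(X_i)\epsilon_i+o_P(\sqrt n)$. For the Cox model this holds because the limiting risk set mean and covariance of $\psi$ are $0$ and $\Psi$ at all times. By the standard expansions (van der Vaart (1998), Andersen and Gill (1982)), $\sqrt n$ times the estimated coefficient of $\psi$ equals

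$$(v\Psi)^{-1}n^{-1/2}\sum_i\psi(X_i)\epsilon_i+o_P(1).$$

After standardization, the last coordinate of $\Psi^{-1}\psi$ is the standardized residual $g$ of the last marker term on the others. The Wald statistic is thus $(nv)^{-1/2}\sum_i g(X_i)\epsilon_i+o_P(1)$, with $g=f_j$ or $g=g_{k\ell}$. The central limit theorem gives joint convergence.

The boundary of the rejection event lies in finitely many sets on which one statistic equals a constant. These sets have limiting probability zero, so the FWER converges. ∎

**Proof of Lemma 2.** Consider first a binary block. Put $h_j=\xi e_j$ and $\sigma^2=\varphi(1-\varphi)$. Replacing $x_j$ by $h_j=1-x_j$ changes the sign of every $f_j$ and leaves $g_{k\ell}$ unchanged. All tests are two-sided, so we adopt this sign convention in (1). The variables

$$\chi_0=\eta(\xi-\pi),\qquad\chi_j=\xi(e_j-\eta),\qquad\chi_{k\ell}=\xi(e_k-\eta)(e_\ell-\eta)$$

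are centered and mutually orthogonal, with variances $\rho\sigma^2$, $(1-\rho)\sigma^2$ and $v_2\sigma^2$. Moreover,

$$h_j=\pi\eta+\chi_0+\chi_j,\qquad h_kh_\ell=\pi\eta^2+\eta(\chi_0+\chi_k+\chi_\ell)+\chi_{k\ell}.$$

The first identity gives (1). The projection of $\chi_0+\chi_k+\chi_\ell$ on the span of $\chi_0+\chi_k$ and $\chi_0+\chi_\ell$ is $(2\chi_0+\chi_k+\chi_\ell)/(1+\rho)$. So the residual of $h_kh_\ell$ is

$$\eta\,\frac{\rho(\chi_k+\chi_\ell)-(1-\rho)\chi_0}{1+\rho}+\chi_{k\ell}.\tag{6}$$

Its two terms have variances $v_1\sigma^2$ and $v_2\sigma^2$. This gives (2), with $U$, $Z_j$ and $E_{k\ell}$ the images under $W$ of the standardized $\chi_0$, $\chi_j$ and $\chi_{k\ell}$.

For a genotype block, let primes denote the independent copy and tildes denote centering. The residual of $(h_k+h_k')(h_\ell+h_\ell')$ is the sum of (6), its copy, and $\tilde h_k\tilde h'_\ell+\tilde h'_k\tilde h_\ell$. The last term has variance $2\sigma^4(1+\rho^2)=2v_3\sigma^2$, and it is orthogonal to every function of one copy alone. It gives $V_{k\ell}$, while the sums $\chi+\chi'$ give $U$, $Z_j$ and $E_{k\ell}$. Finally, centered functions of independent blocks are orthogonal. ∎

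## Appendix B: The Gaussian inequalities

Write $\mathrm{Ent}(N)$ for the relative entropy of the law of $N$ with respect to the standard Gaussian law of the same dimension. Write $\|\cdot\|$ for the Frobenius norm. We use three known facts.

**(F1)** Let $N$ be a centered random vector whose density with respect to the standard Gaussian measure on $\mathbb R^d$ is log-concave. There are a Brownian motion $B$ and adapted symmetric matrices $0\prec\Gamma_s\preceq I$ such that $\int_0^1\Gamma_s\,dB_s$ has the law of $N$, and

$$\mathrm{Ent}(N)=\frac12\int_0^1\frac{\mathbb E\|I-\Gamma_s\|^2}{1-s}\,ds.$$

**(F2)** If $B'$ is a real Brownian motion for some filtration, and $\sigma_s$ is positive, bounded and adapted, then

$$\mathrm{Ent}\Big(\int_0^1\sigma_s\,dB'_s\Big)\le\frac12\int_0^1\frac{\mathbb E(1-\sigma_s)^2}{1-s}\,ds.$$

Both facts are in Section 2 of Eldan and Mikulincer (2020): equations (9), (10) and (12), Proposition 1 and Lemma 3 of the arXiv version. They build on work of Föllmer and of Lehec (2013).

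**(F3)** (Boucheron et al (2000)) Let $Z\ge0$ be a function of independent variables, and let $Z^{(j)}$ be a function of all of them except the $j$th. Suppose that $0\le Z-Z^{(j)}\le1$ for all $j$ and that $\sum_j(Z-Z^{(j)})\le Z$. Then $\mathbb Ee^{-\theta Z}\le\exp\{-(1-e^{-\theta})\mathbb EZ\}$ for all $\theta>0$.

**Proof of Theorem 1.** Write $T_j=u_j^tG$, with $G$ standard Gaussian in $\mathbb R^d$ and $u_j^tu_k=r_{jk}$. Call weights $c_j\ge0$ *admissible* if

$$\sum_jc_j(u_j^tAu_j)^2\le\|A\|^2\qquad\text{for all symmetric matrices }A.$$

*Step 1: an inequality for admissible weights.* We show that admissible weights satisfy

$$\mathrm P(|T_j|\le t_j\text{ for all }j)\le\prod_j\mathrm P(|T_j|\le t_j)^{c_j}.\tag{7}$$

Let $N$ have the law of $G$ conditioned on the symmetric convex set $C=\{x:|u_j^tx|\le t_j\text{ for all }j\}$. Then (F1) applies, and $\mathrm{Ent}(N)=-\log\mathrm P(G\in C)$.

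By Lévy's characterization, $u_j^t\int_0^1\Gamma_s\,dB_s=\int_0^1|\Gamma_su_j|\,dB^j_s$ for a real Brownian motion $B^j$. This variable lies in $[-t_j,t_j]$, so its relative entropy is at least $-\log\mathrm P(|T_j|\le t_j)$. Since $0\prec\Gamma_s\preceq I$ and $|\Gamma_su_j|\ge u_j^t\Gamma_su_j$,

$$0\le1-|\Gamma_su_j|\le u_j^t(I-\Gamma_s)u_j.$$

Hence (F2) gives

$$-\log\mathrm P(|T_j|\le t_j)\le\frac12\int_0^1\frac{\mathbb E\{u_j^t(I-\Gamma_s)u_j\}^2}{1-s}\,ds.$$

Multiply by $c_j$ and sum over $j$. By admissibility and (F1), the right side is then at most $\mathrm{Ent}(N)$. This proves (7).

*Step 2: two kinds of admissible weights.* Put $a_j=u_j^tAu_j$ and $J=\sum_jc_ja_j^2$. By the Cauchy–Schwarz inequality,

$$J=\mathrm{tr}\Big(A\sum_jc_ja_ju_ju_j^t\Big)\le\|A\|\Big(\sum_{j,k}c_jc_ka_ja_kr_{jk}^2\Big)^{1/2}.$$

So the weights are admissible if the double sum is at most $J$. This holds in each of the following cases.

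- (i) $c_j=1/L_j$. Use $2(c_ja_j)(c_ka_k)\le c_j^2a_j^2+c_k^2a_k^2$.
- (ii) $\sum_kc_kr_{jk}^2\le1$ whenever $c_j>0$. Use $2a_ja_k\le a_j^2+a_k^2$.

Case (i) gives the first claim of the theorem.

*Step 3: a common threshold.* Let

$$H(c)=2\sum_jc_j-\sum_{j,k}c_jc_kr_{jk}^2,$$

and let $S\subseteq\{1,\ldots,p\}$. For $c\ge0$ we have $H(c)\le\sum_j(2c_j-c_j^2)$. Therefore $H$ has a maximizer $c^*$ among the nonnegative vectors supported on $S$. Where $c_j^*>0$ the partial derivative vanishes, so $\sum_kc_k^*r_{jk}^2=1$. Thus $c^*$ satisfies (ii), and $H(c^*)=\sum_jc_j^*$. Applying (7) to the coordinates in $S$ gives

$$\mathrm P(|T_j|\le t\text{ for all }j\in S)\le(1-\alpha_1)^{H(c)}\quad\text{for every }c\ge0\text{ supported on }S.\tag{8}$$

For $S=\{1,\ldots,p\}$ and $c_j=M/p$ we have $H(c)=M$, which gives the second claim. ∎

**Proof of Theorem 2.** Put $b=\sqrt\delta$ and $x=(1-b)/b$, so that $\beta=2b-b^2\in(0,1)$. The inequality $(1-\alpha_1)^\beta\le1-\beta\alpha_1$ gives $a\ge\alpha_1$.

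Repeating every coordinate equally often changes neither $R/p$ nor $M$. We may thus take $p$ as large as we like, and assume that $q=xM/p<1$.

Let $S$ contain each index with probability $q$, independently of the other indices and of the $T_j$. Let $Q(S)$ be the maximum of $H(c)$ over the vectors $c\in[0,b]^p$ supported on $S$. By (8),

$$\mathbb E(1-q)^R=\mathrm P(S\text{ contains no selected index})\le\mathbb E(1-\alpha_1)^{Q(S)}.\tag{9}$$

Let $c$ attain $Q(S)$, and put $d_j=\sum_kc_kr_{jk}^2\ge c_j$. Setting $c_j$ to zero lowers $H$ by $2c_j-2c_jd_j+c_j^2$. Therefore

$$0\le Q(S)-Q(S\setminus\{j\})\le2c_j-c_jd_j\le2c_j-c_j^2\le\beta .$$

Also $\sum_j(2c_j-c_jd_j)=Q(S)$. So (F3) applies to $Z=Q(S)/\beta$. With $e^{-\theta}=(1-\alpha_1)^\beta$, it bounds the right side of (9) by $\exp\{-a\,\mathbb EQ(S)\}$.

Taking $c_j=b$ on $S$ gives

$$\mathbb EQ(S)\ge2bqp-b^2\Big(qp+\frac{q^2p^2}M\Big)=M\{2bx-b^2x(1+x)\}=M(1-b).$$

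Now let the number of repetitions tend to infinity. Then $(1-q)^R\to e^{-xMR/p}$, and we obtain $\mathbb Ee^{-xMR/p}\le e^{-aM(1-b)}$. Since $x\delta=b(1-b)$ and $\alpha_1\le a$, Markov's inequality yields

$$\mathrm P(R/p\le\delta\alpha_1)\le\exp\{\alpha_1Mb(1-b)-aM(1-b)\}\le\exp\{-aM(1-b)^2\}.\qquad∎$$

## Appendix C: The worst-case FWER

**Proof of Lemma 3.** By pairwise independence, a given pair is selected and significant with probability at most $\mathrm P(|T_k|>t,|T_\ell|>t)\,\alpha/D$. Summing over the pairs gives the first claim.

Let $\kappa(r)$ be the covariance of $1\{|T_j|>t\}$ and $1\{|T_k|>t\}$ when $r_{jk}=r$. The indicator is an even function, so its Hermite expansion gives $\kappa(r)=\sum_{i\ge1}b_ir^{2i}$ with $b_i\ge0$. Hence $\kappa(r)\le r^2\kappa(\rho)/\rho^2$ for $|r|\le\rho\le1$. If $|r_{jk}|\le\rho$ for all $j\ne k$, it follows that

$$\mathbb EK\le\frac{\mu^2}2(1+\zeta),\qquad\mathrm{var}\,R\le\mu+\zeta\mu^2,\qquad\text{where }\ \zeta=\frac{\kappa(\rho)}{\rho^2\alpha_1^2M}.\tag{10}$$

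For $\rho=1$ we have $\kappa(1)\le\alpha_1$, so $\zeta\le1/\lambda$. ∎

**Proof of Theorem 3.**

*The bound (4).* A rejection requires $R\ge2$. If also $R>\delta\mu$, then $R\ge r_0:=\max\{2,\delta\lambda\}$, because $\mu\ge\lambda$. In that case

$$K\ge D:=\frac{\delta^2\mu^2}2\Big(1-\frac1{r_0}\Big),$$

so the procedure with the non-random divisor $D$ rejects as well. By Lemma 3,

$$\mathrm{FWER}\le\mathrm P(R\le\delta\mu)+\frac\alpha{\delta^2}\Big(1+\frac1\lambda\Big)\frac{r_0}{r_0-1}.\tag{11}$$

Theorem 2 now gives (4).

*The upper bound in (3).* Put $y=(1-\alpha_1)^M$ and $w=1-y$, so that $w\le\min\{1,\lambda\}$. Put $a_0=-\log(1-\alpha_1)\le1$. In Theorem 2,

$$a\ge a_0(1-a_0\beta/2)\ge a_0(1-\sqrt\delta).$$

Since $y^{1-u}\le y+uw$ for $0\le u\le1$, we get

$$\mathrm P(R\le\delta\mu)\le y^{(1-\sqrt\delta)^3}\le y+3w\sqrt\delta .$$

By (11), $\mathrm{FWER}\le y+3w\sqrt\delta+4\alpha/(w\delta^2)$. If $\alpha<w^2$, the choice $\sqrt\delta=(\alpha/w^2)^{1/5}$ gives $\mathrm{FWER}\le y+7w^{3/5}\alpha^{1/5}$. Otherwise $\mathrm{FWER}\le y+w\le y+\alpha^{1/2}$. Finally, $y\le(1-\alpha_1)^{M_0}$.

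*The lower bound in (3).* Take $M_0$ independent blocks of $m$ markers each. Then $\sum_{j,k}r_{jk}^2\le M_0m^2$, so $M\ge M_0$. With $\alpha$, $t$ and $M_0$ fixed, let $\varepsilon\to0$ and put

$$\rho=1-\varepsilon^2,\qquad m=\lceil\exp(2t^2/\varepsilon^2)\rceil .$$

For binary blocks keep $\varphi$ fixed, and for genotype blocks take $\varphi=\varepsilon^4$. In both cases $\omega_1\to1$.

Fix $d\in(0,t)$. Let $\mathcal A$ be the event that $|U|\le t-d$ in every block. On $\mathcal A$, by (1), every selected marker has $|Z_j|>d/\varepsilon$. The expected number of indices with this property is at most $M_0m\exp\{-d^2/(2\varepsilon^2)\}$. By Markov's inequality, (5) and $K\le R^2$,

$$\varepsilon^2z(K)^2\le8t^2-2d^2+o_P(1)\qquad\text{on }\mathcal A\cap\{R\ge2\}.\tag{12}$$

Let $Z_k$ and $Z_\ell$ be the two largest of the $Z_j$ in the first block. Both equal $(1+o_P(1))\sqrt{2\log m}$, so $\varepsilon Z_k$ and $\varepsilon Z_\ell$ tend to $2t$ in probability. On $\mathcal A$ we therefore have $T_k,T_\ell\ge t+d-o_P(1)$, and the pair is selected outside an event of vanishing probability.

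The pair depends only on the $Z_j$, so the last two terms in (2) are $O_P(1)$. Hence $\varepsilon^2T_{k\ell}^2\to8t^2$ in probability. By comparison with (12), the pair is significant on $\mathcal A$, again outside an event of vanishing probability. Thus

$$\liminf_{\varepsilon\to0}\mathrm{FWER}\ge\mathrm P(\mathcal A)=\{2\Phi(t-d)-1\}^{M_0}.$$

Letting $d\to0$ completes the proof. ∎

## Appendix D: Pruned markers

**Proof of Theorem 4.** As $\alpha_1\to0$, we have $t\to\infty$ and $\log\alpha_1=-t^2/2+o(t^2)$.

*Part 1.* If $|T_j|>t$ and $|T_k|>t$, then $|T_j+T_k|>2t$ or $|T_j-T_k|>2t$. Therefore

$$\kappa(\rho)\le2e^{-t^2/(1+\rho)}=\alpha_1^{2/(1+\rho)+o(1)}.$$

In (10) this gives $\zeta\le\alpha_1^{\gamma-2\rho/(1+\rho)+o(1)}\to0$. The claim for the divisor $\mu^2$ follows from (10) and the first inequality of Lemma 3.

Since $\mu\to\infty$, (10) also gives $R/\mu\to1$ in probability. For each $\delta<1$, we then have $K\ge\delta\mu^2/2$ with probability tending to one. Applying Lemma 3 with $D=\delta\mu^2/2$ gives $\limsup\mathrm{FWER}\le\alpha/\delta$. Let $\delta\to1$.

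*Part 2.* We use independent blocks with correlation $\rho$ and proceed in three steps.

*Step 1: choice of the blocks.* Define

$$\tau=\frac t{\sqrt{1-\rho}},\qquad s=2\tau\sqrt{\frac\rho{1+\rho}},\qquad y=s\sqrt{\frac{\omega_2}{\omega_1}},\qquad\theta=\frac{(\omega_1+\omega_2)^2-\omega_2}{\omega_1}.$$

Let $\varepsilon>0$ be given by $3\varepsilon=\rho/(1+\rho)-\gamma/2$. For binary blocks, $\theta=1$ for every $\varphi$. For genotype blocks, $\theta\to1$ as $\varphi\to0$. Because $s/t$ depends only on $\rho$, in both cases $\varphi$ can be fixed so that $(1-\theta)s^2/2\le\varepsilon t^2$.

Take $B=\lceil\alpha_1^{-\gamma}\rceil$ blocks, each of size

$$m=\Big\lceil\exp\tfrac12\big(\tau^2+y^2/2-\gamma t^2/2+\varepsilon t^2\big)\Big\rceil .$$

Then $M\ge B$, $m\to\infty$ and

$$2\log\mu=\tau^2-t^2+y^2/2+\gamma t^2/2+\varepsilon t^2+o(t^2)\to\infty,\tag{13}$$

so the assumptions of the theorem hold.

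*Step 2: existence of an extreme pair.* In one block, let $N$ be the number of pairs with $Z_k>\tau$, $Z_\ell>\tau$ and $E_{k\ell}>y$. With $q_1=\Phi(-\tau)$ and $q_2=\Phi(-y)$, its mean is

$$\nu=\binom m2q_1^2q_2=\exp\{(\varepsilon-\gamma/2)t^2+o(t^2)\}.$$

In particular $B\nu\to\infty$. Distinguishing equal, overlapping and disjoint pairs gives

$$\mathbb EN^2\le\nu+m^3q_1^3q_2^2+\nu^2\le\nu+(4\nu)^{3/2}+\nu^2\le5(\nu+\nu^2).$$

Hence $\mathrm P(N>0)\ge\nu^2/\mathbb EN^2\ge\min\{1,\nu\}/10$.

The variable $U$ of the block is independent of $N$, the blocks are independent, and $B\min\{1,\nu\}\to\infty$. With probability tending to one, some block therefore has $0\le U\le1$ and $N>0$. Choose the first such block, and in it the first pair $(k,\ell)$ counted by $N$.

*Step 3: this pair is significant.* By (1), both markers are selected. The choice of the pair does not involve the variables $V$, so (2) gives

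$$T_{k\ell}\ge\sqrt{\omega_1}\,s+\sqrt{\omega_2}\,y-O_P(1).$$

Since $(\sqrt{\omega_1}s+\sqrt{\omega_2}y)^2=\theta s^2+y^2$, it follows that

$$\tfrac12T_{k\ell}^2\ge\tfrac12s^2+\tfrac12y^2-\varepsilon t^2-o_P(t^2).$$

By Markov's inequality, $R=O_P(\mu)$. For both $D=K$ and $D=\mu^2$, (5) thus gives $\frac12z(D)^2\le2\log\mu+O_P(1)$. Using (13) and the identity $s^2/2-\tau^2+t^2=t^2\rho/(1+\rho)$, we obtain

$$\tfrac12T_{k\ell}^2-\tfrac12z(D)^2\ge\Big(\frac\rho{1+\rho}-\frac\gamma2-2\varepsilon\Big)t^2-o_P(t^2)=\varepsilon t^2-o_P(t^2).$$

The pair is therefore significant with probability tending to one. ∎

## References

- Andersen PK, Gill RD (1982). Cox's regression model for counting processes: a large sample study. *Ann Statist* 10, 1100–1120.
- Boucheron S, Lugosi G, Massart P (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* 16, 277–292.
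- Bourgon R, Gentleman R, Huber W (2010). Independent filtering increases detection power for high-throughput experiments. *Proc Natl Acad Sci USA* 107, 9546–9551.
- Chen WK, Dafnis N, Paouris G (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv Math* 280, 643–689.
- Dai JY, Kooperberg C, LeBlanc M, Prentice RL (2012). Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. *Biometrika* 99, 929–944.
- Duan J, Ning Y, Chen X, Chen Y (2022). Two-stage hypothesis tests for variable interactions with FDR control. arXiv:2209.00077.
- Eldan R, Mikulincer D (2020). Stability of the Shannon–Stam inequality via the Föllmer process. *Probab Theory Related Fields* 177, 891–922. arXiv:1903.07140.
- Guo W, Romano JP (2017). Analysis of error control in large scale two-stage multiple hypothesis testing. arXiv:1703.06336.
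- Janson S (1990). Poisson approximation for large deviations. *Random Structures Algorithms* 1, 221–229.
- Jonker MA, van Schijndel L, Cator E (2024). Two-stage testing for interactions in a high dimensional setting. arXiv:2406.17466.
- Klein A, Landau LJ, Shucker DS (1982). Decoupling inequalities for stationary Gaussian processes. *Ann Probab* 10, 702–708.
- Kooperberg C, LeBlanc M (2008). Increasing the power of identifying gene × gene interactions in genome-wide association studies. *Genet Epidemiol* 32, 255–263.
- Lehec J (2013). Representation formula for the entropy and functional inequalities. *Ann Inst H Poincaré Probab Statist* 49, 885–899.
- Milman E (2025). Gaussian correlation via inverse Brascamp–Lieb. arXiv:2501.11018.
- Milman E, Nakamura S, Tsuji H (2026). The Gaussian conjugate Rogers–Shephard inequality. arXiv:2602.07981.
- Šidák Z (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J Amer Statist Assoc* 62, 626–633.
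- van der Vaart AW (1998). *Asymptotic Statistics.* Cambridge University Press.
- Visscher PM, Hemani G, Vinkhuyzen AAE, et al (2014). Statistical power to detect genetic (co)variance of complex traits using SNP data in unrelated samples. *PLoS Genet* 10, e1004269.
- Yu L, Guo W (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
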